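\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Zp}{\mathbb{Z}_p}
\newcommand{\E}{\mathsf{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\mB}{\mathbf{B}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PFR}{P_{\text{FR}}}
\newcommand{\dtv}{d_{\text{TV}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\cok}{cok}
\DeclareMathOperator{\Aut}{Aut}

\title{On the rank of random matrices with prescribed zeros: a converse to the union bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a random matrix over $\F_q$ have zeros in prescribed positions and independent uniform elements elsewhere. The expected size of its kernel is an explicit function $Z(q)$ of the zero pattern. We prove a converse to the resulting union bound, valid for every pattern: the expected nullity lies between $\log_{\lambda_q}Z(\lambda_q)$ and $\log_qZ(q)$, where $\lambda_q<2^q$ depends only on $q$ and $\lambda_2=2.618\ldots$. Neither parameter can be improved. It follows that the binary field gives the smallest expected rank for every pattern, and that patterns of full rank with high probability over $\F_2$ have this property over every finite field. For square patterns filled with Haar-random $p$-adic integers, we show that the cokernel converges to the Cohen--Lenstra distribution exactly when the full rank probability modulo $p$ tends to $\prod_{i\geq1}(1-p^{-i})$. This happens if $Z(p)\to2$, and only if $Z(\lambda)\to2$ for all $\lambda>\lambda_p$. In particular, convergence at the prime $2$ implies convergence at every prime.
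\end{abstract}

\section{Introduction}

Take an $n\times k$ matrix over the finite field $\F_q$, set the elements in certain known positions to zero, and draw the others independently and uniformly. The simplest way to bound its rank is to count the expected number of vectors in its kernel. We will prove that, for every arrangement of the zeros, this count is accurate up to a change in the field size that does not depend on the matrix dimensions. The result allows fields of different characteristic to be compared. It also identifies, up to the same change, the arrangements that behave like a matrix with no prescribed zeros.

\begin{definition}
A \emph{pattern} is a matrix $\mB\in\{0,1\}^{n\times k}$. We write $\mM\sim\U(\mB,q)$ if $m_{ij}=0$ whenever $b_{ij}=0$, and the other elements of $\mM$ are independent and uniform on $\F_q$. For a prime $p$, the distribution $\U(\mB,\Zp)$ is defined likewise, using Haar measure on the $p$-adic integers.
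\end{definition}

Write $\nu(\mM)=k-\rank\mM$ for the nullity, and let
\[
\PFR(\mB,q)=\Pr\big(\rank\mM=\min(n,k)\big)
\]
be the full rank probability. For $J\subseteq[k]=\{1,\dots,k\}$, let $N(J)$ be the set of rows in which some column of $\mB$ indexed by $J$ has a one. For real $\lambda>1$ put
\begin{equation}\label{eq:Z}
Z_\mB(\lambda)=\sum_{J\subseteq[k]}(\lambda-1)^{|J|}\lambda^{-|N(J)|}.
\end{equation}
A set $J$ is thus discounted according to its surplus $|N(J)|-|J|$ in Hall's condition. Summing first over the row set $I$ shows that
\begin{equation}\label{eq:dual}
\lambda^nZ_\mB(\lambda)=\sum_{I,J:\ \mB[I,J]=0}(\lambda-1)^{|I|+|J|}=\lambda^kZ_{\mB^T}(\lambda),
\end{equation}
where $I$ and $J$ may be empty. The middle expression is the independence polynomial, at $\lambda-1$, of the bipartite graph defined by $\mB$. Our aim is to determine the behaviour of the rank from this polynomial.

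The following first moment bound is standard. A proof is included in the Appendix.

\begin{lemma}\label{lm:first}
If $\mM\sim\U(\mB,q)$, then $\E\,q^{\nu(\mM)}=Z_\mB(q)$. Hence $\E\,\nu(\mM)\leq\log_qZ_\mB(q)$, and for $k\leq n$,
\begin{equation}\label{eq:union}
1-\PFR(\mB,q)\leq\frac{Z_\mB(q)-1}{q-1}.
\end{equation}
\end{lemma}

The bound can be far from the truth, because rare matrices with large kernels may dominate the expectation. There are patterns for which the left side of \eqref{eq:union} tends to zero while the right side grows exponentially.

Earlier work on prescribed zeros falls into three groups. The first comes from coding theory. Ho \emph{et al.}~\cite{Ho} obtained $\PFR\geq(1-1/q)^n$ for square patterns that admit a nonsingular matrix. Salmond, Grant, Grivell and Chan~\cite{SGGC} proved that $\PFR$ is monotone in the pattern. They deduced a lower bound from block-diagonal subpatterns, and for square patterns the upper bound
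\begin{equation}\label{eq:upper}
\PFR(\mB,q)\leq\prod_{i=1}^n(1-q^{-i}).
\end{equation}
Their work raises two natural questions: whether a larger field also helps, and which patterns come close to equality in \eqref{eq:upper}.

The second group seeks exact or asymptotic formulas. Haglund~\cite{Haglund} counted matrices of each rank on Ferrers boards, and Coja-Oghlan \emph{et al.}~\cite{Coja} found the asymptotic rank for sparse random patterns. General patterns are less well behaved. Stembridge~\cite{Stembridge} gave one for which the number of invertible matrices depends on the characteristic, and is not a polynomial in $q$.

The third group concerns the cokernel $\cok\mX=\Zp^n/\mX\Zp^n$ of a square $p$-adic matrix. Let $\pi_p=\prod_{i\geq1}(1-p^{-i})$. The \emph{Cohen--Lenstra distribution} gives probability $\pi_p/|\Aut G|$ to each finite abelian $p$-group $G$. Friedman and Washington~\cite{FW} proved that it is the limiting law of $\cok\mY_n$, where $\mY_n$ is an $n\times n$ Haar-random matrix. Kang, Lee and Yu~\cite{KLY} asked how many zeros may be prescribed without changing this limit. M\'esz\'aros~\cite{Meszaros} located the transition for band patterns, and Rajagopal~\cite{Rajagopal} treated partially random matrices with non-uniform elements. Jang, Kaplan, Lee and Yu~\cite{JKLY} showed, for stair-shaped and band patterns, that the Cohen--Lenstra limit is equivalent to an asymptotic nonsingularity condition modulo $p$. They also proposed a conjecture for general patterns.

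The inequalities below hold for all patterns. In particular, they establish the nonsingularity criterion without any assumption on the positions of the zeros, and they supplement it with a combinatorial criterion.

\section{Main Results}

Let $\lambda_q$ be the unique solution greater than $1$ of
\begin{equation}\label{eq:lambda}
\lambda=(2-1/\lambda)^q.
\end{equation}
Then $q\leq\lambda_q<2^q$. The first values are $\lambda_2=(3+\sqrt5)/2\approx2.618$, $\lambda_3\approx6.22$ and $\lambda_4\approx13.8$.

\begin{definition}
A pair of real numbers $\lambda>1$, $m>0$ is \emph{admissible} for $q$ if
\begin{equation}\label{eq:adm}
1-\frac1q+\frac{\lambda^{-m}}{q}\leq\Big(2-\frac1\lambda\Big)^{-m}.
\end{equation}
\end{definition}

For every $\lambda>\lambda_q$, the pair $(\lambda,m)$ is admissible when $m$ is small enough (Lemma~\ref{lm:two}). The following converse to Lemma~\ref{lm:first} is the principal result. All theorems are proved in the Appendix.

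\begin{theorem}\label{th:main}
Let $\mB$ be any $n\times k$ pattern, let $\mM\sim\U(\mB,q)$, and let $(\lambda,m)$ be admissible for $q$. Then
\begin{equation}\label{eq:main}
\E\,\lambda^{-m\nu(\mM)}\leq Z_\mB(\lambda)^{-m}.
\end{equation}
If $k\leq n$, then also
\begin{equation}\label{eq:main2}
\frac{Z_\mB(\lambda)-1}{\lambda-1}\leq\frac{qm}{\lambda}\Big(\PFR(\mB,q)^{-1/m}-1\Big).
\end{equation}
\end{theorem}

Condition \eqref{eq:adm} is exactly \eqref{eq:main} for a single random element. So \eqref{eq:main} holds for all patterns if and only if it holds for the $1\times1$ pattern $(1)$. Together with Lemma~\ref{lm:first}, it gives two-sided estimates.

\begin{theorem}\label{th:two}
\begin{enumerate}
\item[(a)] For every pattern $\mB$ and $\mM\sim\U(\mB,q)$,
\begin{equation}\label{eq:sandwich}
\log_{\lambda_q}Z_\mB(\lambda_q)\leq\E\,\nu(\mM)\leq\log_qZ_\mB(q).
\end{equation}
The lower bound remains true with any $\lambda>\lambda_q$ in place of $\lambda_q$.
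\item[(b)] Along any sequence of patterns with $k\leq n$,
\[
Z_\mB(q)\to1\ \Longrightarrow\ \PFR(\mB,q)\to1\ \Longrightarrow\ Z_\mB(\lambda)\to1\text{ for all }\lambda>\lambda_q.
\]
\end{enumerate}
\end{theorem}

The definition of $Z_\mB$ involves no field. A lower bound over one field can therefore be matched with an upper bound over another.

\begin{theorem}\label{th:fields}
Let $q$ and $q'>\lambda_q$ be prime powers, of any characteristics. For any pattern $\mB$, let $\mM\sim\U(\mB,q)$ and $\mM'\sim\U(\mB,q')$. Then
\[
\E\rank\mM\leq\E\rank\mM',
\]
and whenever $(q',m)$ is admissible for $q$,
\begin{equation}\label{eq:fields}
1-\PFR(\mB,q')\leq\frac{qm}{q'}\Big(\PFR(\mB,q)^{-1/m}-1\Big).
\end{equation}
For $q=2$ this applies to every $q'\geq3$, with $m=1/4$. In particular, $\PFR(\mB,q')\geq\PFR(\mB,2)$ whenever $\PFR(\mB,2)\geq0.86$.
\end{theorem}

We next turn to near equality in \eqref{eq:upper}. Call a sequence of square patterns, with orders tending to infinity, \emph{$p$-universal} if the cokernel of $\mX\sim\U(\mB,\Zp)$ converges in law to the Cohen--Lenstra distribution. Write $\dtv$ for total variation distance.

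\begin{theorem}\label{th:CL}
Let $p$ be a prime, and consider any sequence of square patterns whose orders tend to infinity.
\begin{enumerate}
\item[(a)] The sequence is $p$-universal if and only if $\PFR(\mB,p)\to\pi_p$.
\item[(b)] If $Z_\mB(p)\to2$, then the sequence is $p$-universal. More precisely, for every $n\times n$ pattern and $\mX\sim\U(\mB,\Zp)$,
\begin{equation}\label{eq:tv}
\dtv(\cok\mX,\cok\mY_n)\leq\frac{p}{(p-1)^2}\big(Z_\mB(p)-2+p^{-n}\big).
\end{equation}
\item[(c)] If the sequence is $p$-universal, then $Z_\mB(\lambda)\to2$ for all $\lambda>\lambda_p$.
\end{enumerate}
\end{theorem}

By (b) and (c), a $p$-universal sequence is $p'$-universal for every prime $p'>\lambda_p$. Thus \emph{a $2$-universal sequence is universal at every prime}. Moreover, the following three statements are equivalent:
\begin{enumerate}
\item the sequence is $p$-universal for some prime $p$;
\item it is $p$-universal for all sufficiently large primes $p$;
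\item $Z_\mB(\lambda)\to2$ for all sufficiently large $\lambda$.
\end{enumerate}
The last of these refers only to the bipartite graphs of the patterns.

Finally, the interval from $q$ to $\lambda_q$ cannot be shortened at either end.

\begin{theorem}\label{th:sharp}
\begin{enumerate}
\item[(a)] Let $1<\lambda<\lambda_q$. The lower bound in \eqref{eq:sandwich} fails for some pattern if $\lambda_q$ is replaced by $\lambda$. There are patterns with $k\leq n$, $\PFR(\mB,q)\to1$ and $Z_\mB(\lambda)\to\infty$. If $q$ is prime, there is a $q$-universal sequence with $Z_\mB(\lambda)\to\infty$.
\item[(b)] Let $\lambda>q$. The upper bound in \eqref{eq:sandwich} fails for some pattern if it is replaced by $\log_\lambda Z_\mB(\lambda)$. There are patterns with $k\leq n$, $Z_\mB(\lambda)\to1$ and $\PFR(\mB,q)\to1/e$. If $q$ is prime, there is a sequence of square patterns with $Z_\mB(\lambda)\to2$ that is not $q$-universal.
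\end{enumerate}
\end{theorem}

\section{Discussion}

When $\mM$ is the matrix of a random linear code, $1-\PFR$ is the probability of decoding failure. By \eqref{eq:fields}, a pattern whose binary failure probability $\varepsilon$ is small has failure probability at most $(2+O(\varepsilon))\varepsilon/q'$ over $\F_{q'}$. A simulation over $\F_2$ therefore certifies the pattern for all finite fields. By \eqref{eq:main2}, the union bound is then guaranteed to succeed over $\F_3$, even if it is useless over $\F_2$.

The criterion \eqref{eq:tv} replaces the usual computation of all moments of the cokernel by a single count. As an illustration, suppose that $\mB$ is $n\times n$ and that, at every zero of $\mB$, the row and the column together contain at least $n+t$ ones, where $t\geq0$. Let $a_i$ and $c_j$ count the zeros in row $i$ and column $j$, so that $a_i+c_j\leq n-t$ when $b_{ij}=0$. In \eqref{eq:dual}, share each term with $I,J\neq\emptyset$ equally among its $|I||J|$ positions. Since $\sum_{s\geq1}\binom{a-1}{s-1}(p-1)^s/s\leq p^a/a$ and $p^s/s$ is nondecreasing in the positive integer $s$,
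\[
Z_\mB(p)-2+p^{-n}\leq\sum_{b_{ij}=0}\frac{p^{a_i+c_j-n}}{a_i+c_j}\Big(\frac1{a_i}+\frac1{c_j}\Big)\leq2(1+t)p^{-t}.
\]
Such patterns are therefore universal at every prime as soon as $t\to\infty$, however slowly.

Several earlier ideas lie behind the proofs. Reducing to a two-point inequality by the reverse Minkowski inequality is the scheme of Borell's reverse hypercontractive inequality~\cite{Borell}. We apply it to random vectors drawn from arbitrary subspaces. If these subspaces are lines, the model becomes random deletion from a fixed matroid. The lower bound in \eqref{eq:sandwich} then has, after duality, the form of an inequality that Samorodnitsky proved for binary matroids~\cite{Sam}. Allowing subspaces of any dimension is what brings the linear dependencies among random columns within reach of the method. Theorem~\ref{th:two}(b) is an analogue of the converse to the Peierls argument found by Easo, Severo and Tassion~\cite{EST} for percolation, although the proofs differ. Column replacement, used for \eqref{eq:tv}, was applied to cokernels by Lvov~\cite{Lvov}.

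Two matters are not settled here. First, we do not prove that $\PFR(\mB,q)$ is monotone in $q$ in general. Theorem~\ref{th:fields} says nothing about $q<q'<\lambda_q$, and \eqref{eq:fields} is vacuous when $\PFR(\mB,q)$ is too small. Second, Theorem~\ref{th:main} need not give the right order for an exponentially small full rank probability. The triangular pattern has $Z_\mB(\lambda)=1+n(1-1/\lambda)$, whereas $\PFR=(1-1/q)^n$.

\appendix
\section*{Appendix}

Throughout, $\V_j\subseteq\F_q^n$ is the coordinate subspace indexed by $N(\{j\})$. The columns of $\mM\sim\U(\mB,q)$ are independent, and column $j$ is uniform on $\V_j$.

\begin{proof}[Proof of Lemma~\ref{lm:first}]
If $\mathbf{x}\in\F_q^k$ has support $J$, then $\mM\mathbf{x}$ is uniform on the coordinate subspace indexed by $N(J)$. It vanishes with probability $q^{-|N(J)|}$, and there are $(q-1)^{|J|}$ such vectors $\mathbf{x}$. This gives the identity. The two bounds follow from Jensen's inequality and from Markov's inequality applied to $q^\nu-1$.
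\end{proof}

For $m>0$ and a random variable $X$ with values in $(0,\infty]$ on a finite probability space, write
\[
\|X\|=(\E X^{-m})^{-1/m},
\]
where $\infty^{-m}=0$. This functional is positively homogeneous. When $s=\|X\|$ and $t=\|Y\|$ are finite, it satisfies the reverse Minkowski inequality
\begin{equation}\label{eq:mink}
\|X+Y\|\geq\|X\|+\|Y\|.
\end{equation}
Indeed, $(X+Y)/(s+t)$ is a convex combination of $X/s$ and $Y/t$, and $x\mapsto x^{-m}$ is convex. We write $[A]$ for the indicator of an event $A$.

\begin{lemma}\label{lm:two}
\begin{enumerate}
\item[(a)] Equation \eqref{eq:lambda} has a unique solution $\lambda_q>1$. If $\lambda>\lambda_q$, then $(\lambda,m)$ is admissible for all sufficiently small $m>0$. Every admissible pair has $\lambda\geq q$.
\item[(b)] If $(\lambda,m)$ is admissible and $\Pr(A)=q^{-r}$ for an integer $r\geq0$, then
\[
\|\lambda^{[A]}\|\geq1+(\lambda-1)\lambda^{-r}.
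\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $t\mapsto q\ln(2-e^{-t})-t$ is strictly concave on $[0,\infty)$. It vanishes at $0$, has slope $q-1>0$ there, and tends to $-\infty$. It therefore has a unique positive zero $\ln\lambda_q$, and for $\lambda>1$,
\begin{equation}\label{eq:sign}
\log_\lambda(2-1/\lambda)-1/q\quad\text{has the sign of}\quad\lambda_q-\lambda.
\end{equation}
The two sides of \eqref{eq:adm} agree at $m=0$, where their derivatives in $m$ are $-(\ln\lambda)/q$ and $-\ln(2-1/\lambda)$. By \eqref{eq:sign}, the first is smaller when $\lambda>\lambda_q$, which proves admissibility for small $m$. If $\Pr(A)=1/q$, then \eqref{eq:adm} and Jensen's inequality give
\[
1+(\lambda-1)/\lambda\leq\|\lambda^{[A]}\|\leq\E\,\lambda^{[A]}=1+(\lambda-1)/q,
\]
so $\lambda\geq q$.

(b) Put $a=1-\lambda^{-m}\in(0,1)$, so that $\|\lambda^{[A]}\|=(1-aq^{-r})^{-1/m}$. For $0\leq u\leq1$, the binomial series gives $(1-au)^{-1/m}-1=\sum_{i\geq1}c_iu^i$ with all $c_i>0$. Hence
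\[
g(r)=\lambda^r\Big((1-aq^{-r})^{-1/m}-1\Big)=\sum_{i\geq1}c_i(\lambda q^{-i})^r
\]
is a convex function of the real variable $r\geq0$. We have $g(0)=\lambda-1$, and \eqref{eq:adm} says that $g(1)\geq\lambda-1$. By convexity, $g(r)\geq\lambda-1$ for all $r\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For the induction to work we prove more. Let $\V_1,\dots,\V_k$ be arbitrary subspaces of a finite-dimensional space over $\F_q$. Let $\vv_j\in\V_j$ be independent uniform vectors, and let $\nu=k-\dim\langle\vv_1,\dots,\vv_k\rangle$. Put
\[
\V_J=\sum_{j\in J}\V_j,\qquad a_J=(\lambda-1)^{|J|}\lambda^{-\dim\V_J},\qquad Z=\sum_{J\subseteq[k]}a_J.
\]
For the coordinate subspaces of a pattern, $Z=Z_\mB(\lambda)$. With $\theta=mq(1-1/\lambda)$, we claim that
\begin{equation}\label{eq:claims}
\E\,\lambda^{-m\nu}\leq Z^{-m}\qquad\text{and}\qquad\Pr(\nu=0)\leq\Big(1+\frac{Z-1}{\theta}\Big)^{-m}.
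\end{equation}
These imply \eqref{eq:main} and \eqref{eq:main2} respectively. Both are trivial for $k=0$.

Let $k\geq1$. Condition on $\vv=\vv_k$, and pass to the quotient by $\langle\vv\rangle$. The images of $\vv_1,\dots,\vv_{k-1}$ are independent and uniform on the images $\V'_j$ of the $\V_j$. Let $\nu'$ and $Z'$ be the corresponding quantities for this smaller system. For $J\subseteq[k-1]$,
\[
\nu=\nu'+[\vv=0],\qquad\dim\V'_J=\dim\V_J-[\vv\in\V_J]+[\vv=0].
\]
Consequently,
\begin{equation}\label{eq:step}
\lambda^{[\vv=0]}Z'=\sum_{J\subseteq[k-1]}a_J\lambda^{[\vv\in\V_J]}.
\end{equation}
The event $\vv\in\V_J$ has probability $q^{-r_J}$, where $r_J=\dim\V_{J\cup\{k\}}-\dim\V_J$. Lemma~\ref{lm:two}(b) therefore gives
\begin{equation}\label{eq:pair}
a_J\big\|\lambda^{[\vv\in\V_J]}\big\|\geq a_J\big(1+(\lambda-1)\lambda^{-r_J}\big)=a_J+a_{J\cup\{k\}}.
\end{equation}

By induction, $\E(\lambda^{-m\nu}\mid\vv)\leq(\lambda^{[\vv=0]}Z')^{-m}$. Average over $\vv$, and apply \eqref{eq:step}, \eqref{eq:mink} and \eqref{eq:pair} in turn:
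\[
\|\lambda^\nu\|\geq\Big\|\sum_{J\subseteq[k-1]}a_J\lambda^{[\vv\in\V_J]}\Big\|\geq\sum_{J\subseteq[k-1]}\big(a_J+a_{J\cup\{k\}}\big)=Z.
\]
This is the first claim in \eqref{eq:claims}.

For the second claim we may assume $r=\dim\V_k\geq1$, since otherwise $\Pr(\nu=0)=0$. Let $\xi=1$ if $\vv\neq0$, and $\xi=\infty$ if $\vv=0$. By induction and \eqref{eq:step},
\[
\Pr(\nu=0\mid\vv)\leq\Big(\xi+\frac1\theta\sum_{\emptyset\neq J\subseteq[k-1]}a_J\lambda^{[\vv\in\V_J]}\Big)^{-m}.
\]
Since $\lambda\geq q$,
\[
\|\xi\|=(1-q^{-r})^{-1/m}\geq1+\frac{q^{-r}}{m}\geq1+\frac{\lambda^{1-r}}{mq}=1+\frac{a_{\{k\}}}{\theta}.
\]
Averaging over $\vv$ and using \eqref{eq:mink} and \eqref{eq:pair} as before gives $\Pr(\nu=0)^{-1/m}\geq1+(Z-1)/\theta$, as required.
\end{proof}

We will use the following consequence of \eqref{eq:main}, valid for patterns of any shape:
\begin{equation}\label{eq:use}
Z_\mB(\lambda)\leq\Pr\big(\nu(\mM)=0\big)^{-1/m}.
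\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:two}]
Let $\lambda>\lambda_q$, and choose $m$ so that $(\lambda,m)$ is admissible. By Jensen's inequality and \eqref{eq:main},
\[
\lambda^{-m\E\nu}\leq\E\,\lambda^{-m\nu}\leq Z_\mB(\lambda)^{-m}.
\]
Thus $\E\,\nu\geq\log_\lambda Z_\mB(\lambda)$, and the case $\lambda=\lambda_q$ follows by continuity. The second implication in (b) follows from \eqref{eq:use}, because $Z_\mB\geq1$. The remaining assertions are contained in Lemma~\ref{lm:first}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:fields}]
Lemma~\ref{lm:first} over $\F_{q'}$ and Theorem~\ref{th:two}(a) over $\F_q$ give
\[
\E\,\nu(\mM')\leq\log_{q'}Z_\mB(q')\leq\E\,\nu(\mM).
\]
For \eqref{eq:fields}, transpose if necessary so that $k\leq n$. Then combine \eqref{eq:union} over $\F_{q'}$ with \eqref{eq:main2} at $\lambda=q'$.

Now let $q=2$, $m=1/4$ and $\lambda\geq3$, so that $u=\lambda^{-1/4}<0.76$. Condition \eqref{eq:adm} becomes $(1+u)^4(2-u^4)\leq16$. The left side has derivative $4(1+u)^3(2-u^3-2u^4)$, which is positive on $[0,0.76]$, and its value at $0.76$ is less than $15.99$. So the pair is admissible. With $P=\PFR(\mB,2)$, inequality \eqref{eq:fields} yields
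\[
1-\PFR(\mB,q')\leq\tfrac16(1-P)(P^{-1}+P^{-2}+P^{-3}+P^{-4}).
\]
The last factor is less than $6$ for $P\geq0.86$.
\end{proof}

Theorem~\ref{th:CL} requires a stability version of \eqref{eq:upper}.

\begin{lemma}\label{lm:stab}
Let $\mB$ be an $n\times n$ pattern, and define $\delta\in[0,1]$ by
\[
\PFR(\mB,q)=(1-\delta)\prod_{i=1}^n(1-q^{-i}).
\]
Let $1\leq j\leq\ell\leq n$, and let $\W$ be the span of columns $\ell+1,\dots,n$ of $\mM\sim\U(\mB,q)$. Then
\[
\Pr(\dim\W<n-\ell)\leq\delta+q^{-\ell},\qquad\Pr\big(\dim\W=n-\ell,\ \W+\V_j\neq\F_q^n\big)\leq q^\ell\delta.
\]
\end{lemma}

\begin{proof}
Expose the columns one at a time. If the current span has codimension $i$, the next column lies in it with probability $q^{-r}$. Here $r\leq i$ is the dimension of the image of that column's coordinate subspace in the quotient.

Let $\alpha=\Pr(\dim\W=n-\ell)$, and let $\beta$ be the second probability in the lemma. Exposing columns $\ell+1,\dots,n$ gives $\alpha\leq\prod_{i=\ell+1}^n(1-q^{-i})$. Expose column $j$ next. It has $r\leq\ell-1$ on the event defining $\beta$. Exposing the remaining columns, we obtain
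\[
\PFR(\mB,q)\leq\Big(\alpha(1-q^{-\ell})-\beta(q^{1-\ell}-q^{-\ell})\Big)\prod_{i=1}^{\ell-1}(1-q^{-i}).
\]
With $\Pi=\prod_{i=\ell}^n(1-q^{-i})$, this reads
\[
(1-\delta)\Pi\leq\alpha(1-q^{-\ell})-\beta(q-1)q^{-\ell}.
\]
As $\alpha(1-q^{-\ell})\leq\Pi\leq1$, it follows that $\beta\leq q^\ell\delta$. Discarding the term in $\beta$ instead gives
\[
\alpha\geq(1-\delta)\prod_{i=\ell+1}^n(1-q^{-i})\geq1-\delta-q^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:CL}]
Let $\mX\sim\U(\mB,\Zp)$, and let $\mM\sim\U(\mB,p)$ be its reduction modulo $p$. We use the following fact twice.

\smallskip
$(*)$ Fix some columns of $\mX$. Let $G$ be the quotient of $\Zp^n$ by the submodule they generate, and let $\W$ be their span modulo $p$. If $\W+\V_j=\F_p^n$ for another column $j$, then the image of that column in $G$ is Haar distributed.
\smallskip

Indeed, by Nakayama's lemma the coordinate submodule of column $j$ maps onto $G$, and a continuous surjective homomorphism of compact groups preserves Haar measure.

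\smallskip
(a) The cokernel is trivial exactly when $\mM$ is invertible, so $p$-universality implies $\PFR(\mB,p)\to\pi_p$. Conversely, this convergence means that $\delta\to0$ in Lemma~\ref{lm:stab}. Fix $\ell$ and condition on columns $\ell+1,\dots,n$. Except with probability $p^{-\ell}+(1+\ell p^\ell)\delta$, we have $\dim\W=n-\ell$ and $\W+\V_j=\F_p^n$ for all $j\leq\ell$. In that case the fixed columns extend to a basis of $\Zp^n$, so $G\cong\Zp^\ell$. By $(*)$, the first $\ell$ columns have independent Haar images in $G$. Hence
\[
\dtv(\cok\mX,\cok\mY_\ell)\leq p^{-\ell}+(1+\ell p^\ell)\delta.
\]
Let $n\to\infty$ and then $\ell\to\infty$, and apply the theorem of Friedman and Washington stated in the Introduction.

\smallskip
(b) Let $\mB^{(j)}$ be obtained from $\mB$ by filling its first $j$ columns with ones. The patterns $\mB^{(j-1)}$ and $\mB^{(j)}$ agree outside column $j$. Condition on the other $n-1$ columns, let $\W$ be their span modulo $p$, and put $e_j=\Pr(\W+\V_j\neq\F_p^n)$. By $(*)$, the two cokernel distributions differ by at most $e_j$ in total variation.

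Given $\W$, the expected size of the left kernel modulo $p$ under $\mB^{(j-1)}$ is
\[
p^{-1}|\W^\perp|+(1-p^{-1})\,|(\W+\V_j)^\perp|.
\]
Under $\mB^{(j)}$ it is $p^{-1}|\W^\perp|+(1-p^{-1})$. The left and right kernels of a square matrix have equal size, so Lemma~\ref{lm:first} gives
\[
Z_{\mB^{(j-1)}}(p)-Z_{\mB^{(j)}}(p)\geq(1-p^{-1})(p-1)\,e_j.
\]
Summing over $j$ and using $Z_{\mB^{(n)}}(p)=2-p^{-n}$ proves \eqref{eq:tv}.

\smallskip
(c) Fix $\lambda>\lambda_p$ and choose $m$ so that $(\lambda,m)$ is admissible for $p$. Fix $\ell$, and let $\mB'$ consist of columns $\ell+1,\dots,n$ of $\mB$. For $j\leq\ell$, put $d_j=|N(\{j\})|$. Let $\mB_j$ be the $(n-d_j)\times(n-j)$ pattern left after deleting the rows in $N(\{j\})$ and the columns $1,\dots,j$. The sets $J$ with least element $j$ contribute
\[
(\lambda-1)\lambda^{-d_j}Z_{\mB_j}(\lambda)=(\lambda-1)\lambda^{-j}Z_{\mB_j^T}(\lambda)
\]
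to \eqref{eq:Z}, where the equality is \eqref{eq:dual}. Thus
\begin{equation}\label{eq:split}
Z_\mB(\lambda)=Z_{\mB'}(\lambda)+\sum_{j=1}^\ell(\lambda-1)\lambda^{-j}Z_{\mB_j^T}(\lambda).
\end{equation}

Take $\W$ and $\delta$ as in Lemma~\ref{lm:stab}, and put $\eta=p^{-\ell}+(1+p^\ell)\delta$. The submatrix of $\mM$ with pattern $\mB'$ has independent columns when $\dim\W=n-\ell$. The submatrix with pattern $\mB_j$ has independent rows when $\W+\V_j=\F_p^n$, because its columns then span $\F_p^n/\V_j$. Each of these events has probability at least $1-\eta$. If $\eta<1$, then \eqref{eq:use} bounds every value of $Z$ on the right of \eqref{eq:split} by $(1-\eta)^{-1/m}$. Therefore
\[
2-\lambda^{-n}\leq Z_\mB(\lambda)\leq2(1-\eta)^{-1/m},
\]
the lower bound coming from $|N(J)|\leq n$. By (a), $\delta\to0$. Letting $n\to\infty$ and then $\ell\to\infty$ gives $Z_\mB(\lambda)\to2$.
\end{proof}

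\begin{proof}[Proof of Theorem~\ref{th:sharp}]
(a) For the pattern $(1)$ we have $\E\,\nu=1/q$, which is less than $\log_\lambda(2-1/\lambda)$ by \eqref{eq:sign}. Choose $\alpha$ strictly between these two numbers. Let $\mB$ be the $k\times k$ identity with $s=\lceil\alpha k\rceil$ all-one rows appended. As $k\to\infty$,
\[
Z_\mB(\lambda)=1+\lambda^{-s}\big((2-1/\lambda)^k-1\big)\to\infty.
\]
The nullity $D$ of the diagonal part of $\mM$ is binomial with mean $k/q$, so $s-D\to\infty$ in probability. Given the diagonal part, $\mM$ has a nonzero kernel vector with probability at most $q^{D-s}$. Hence $\PFR(\mB,q)\to1$.

(b) Let $\mB$ have $k=q^d$ columns with disjoint supports of size $d$, so that $n=kd$. The nullity is the number of zero columns. Thus $\E\,\nu=1$, and as $d\to\infty$,
\[
\PFR(\mB,q)=(1-q^{-d})^k\to1/e,\qquad Z_\mB(\lambda)=\big(1+(\lambda-1)\lambda^{-d}\big)^k\to1.
\]

In both families $n-k\to\infty$. Make the patterns square by appending $n-k$ all-one columns. This multiplies $\PFR$ by $\prod_{i=1}^{n-k}(1-q^{-i})$ and adds $1-\lambda^{k-n}$ to $Z_\mB(\lambda)$. The assertions about universality now follow from Theorem~\ref{th:CL}(a).
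\end{proof}

\end{document}
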